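# Population and Mass Dynamics: The Topologies that Admit a Convergence Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population and mass dynamics solve a resource allocation problem by running replicator dynamics on overlapping cliques that exchange mass. A convergence factor enforces the constraints, and it has been claimed that a suitable factor makes the optimum stable on any connected topology. This paper determines the topologies for which the claim holds. It is assumed that each clique has a strategy of its own, and that the potential has a negative definite Hessian at a positive optimum. Then a locally stabilizing factor exists for every game if and only if the cliques form a *windmill* (they all meet at a single node) or a *sun* (all but one are attached to distinct nodes of a central clique). On any other topology, and for any prescribed positive distribution of the social mass, there is a separable quadratic game that no factor stabilizes. On every tree of cliques, local stability can be recovered by adapting that distribution to the optimum.

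*Key words:* Distributed optimization, evolutionary game theory, population dynamics, stability

## 1 Introduction

Population games are a standard tool for resource allocation, since the Nash equilibria of a game with a concave potential are the maximizers of that potential [7,12]. Barreiro-Gomez, Quijano and Ocampo-Martinez [3,4] distribute the computation by covering the communication graph with cliques. Each clique runs replicator dynamics, and the cliques trade mass through the nodes they share. The trade depends only on the proportions of agents at those nodes, so no fitness values or prices are exchanged. Theorem 1 of [4] asserts that, for a stable potential game, some convergence factor $\beta$ makes the equilibrium asymptotically stable. The lower bound on $\beta$ in its proof depends on the state, and has the squared constraint violations in its denominator. Hence it does not provide one factor for a whole neighborhood of the equilibrium.

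Later convergence results concern other schemes. Distributed population dynamics [2] compare fitness values along edges, the algorithms in [14] exchange multipliers, and clique-wise coupled problems are solved with proximal methods in [15]. Dissipativity theory [1,11] treats populations of constant mass. On the negative side, the closest result is that of Tegling, Bamieh and Sandberg [13], who show that localized high-order consensus with fixed gains loses stability when suitable networks grow. None of these works decides which arrangements of cliques allow the mass exchange of [4] to function.

The main contribution of this paper is to answer that question, for cliques that each have a strategy of their own and for positive nondegenerate optima. A locally stabilizing factor exists for every game exactly on windmills and suns (Theorem 1). In particular, Theorem 1 of [4] is false as stated. Unlike in [13], the instability appears with only four cliques, and it persists when the gain is chosen after the game is known. Two further results, both for trees of cliques, locate its cause. It can be removed by a suitable distribution of the social mass (Theorem 2), and it is absent from the variant without a social mass constraint (Theorem 3).

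The proofs use three known ideas: high-gain reduction [8], phase arguments of negative imaginary type [9,10], and stabilization by successive time scales [6].

The remainder of the paper is organized as follows. Sections 2 and 3 present the model and its linearization. Section 4 proves the classification, and Section 5 applies it to changes in the graph. Sections 6 and 7 prove the two further results, and Section 8 concludes.

**Notation**

Sub-indices refer to nodes and super-indices to populations. The all-ones vector is $\mathbb 1$. A matrix is Hurwitz if all its eigenvalues have negative real part. Let $\mathcal K=\{z\in\mathbb C:\operatorname{Re}z>0,\ \operatorname{Im}z\le0\}$. This set is closed under addition, and a quotient of two of its elements has positive real part.

## 2 Preliminaries

The $N$ strategies are the nodes of a graph. They are covered by cliques $\mathcal V^p$, $p\in\mathcal P$, called populations, with $|\mathcal P|\ge2$. Let $\mathcal P_i=\{p:i\in\mathcal V^p\}$, $G(i)=|\mathcal P_i|$, and $\gamma_i=1-1/G(i)$. The set of intersection nodes is $\mathcal I=\{i:G(i)>1\}$, and $\mathcal I^p=\mathcal I\cap\mathcal V^p$. All other strategies are called *private*. The *incidence graph* has vertex set $\mathcal P\cup\mathcal I$, and joins $p$ to $i$ when $i\in\mathcal I^p$.

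**Assumption 1** *The incidence graph is connected, and every population has a private strategy.*

**Assumption 2** *The game is $\mathbf F=\nabla f$ with $f$ twice continuously differentiable. For each $p\in\mathcal P_j$, the fitness $F_j$ depends only on the strategies in $\mathcal V^p$. There is a positive state $\mathbf x^*$ of total mass $m$ at which all fitness values equal some $\lambda\in\mathbb R$ and $\nabla^2f(\mathbf x^*)$ is negative definite.*

Both assumptions are in force throughout. The optimal sets of cliques in [4] have a tree as incidence graph. Indeed, a cycle could be broken by removing an intersection node from one clique, and this saves the link from that node to a private strategy.

**Definition 1** *The cliques form a* windmill *if $|\mathcal I|=1$. They form a* sun *if the incidence graph is a tree, one population contains all of $\mathcal I$, and $G(i)=2$ for all $i\in\mathcal I$.*

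## 3 Population and mass dynamics

Fix constants $\kappa_i>0$, $i\in\mathcal I$, with $\sum_i\kappa_i=m$. In the variables $y_i^p=m_i^p/|\mathcal I^p|$, the dynamics (6)–(7) of [4] read

$$\dot x_j^p=x_j^p\Big(F_j(\mathbf x^p)-\frac{\mathbf x^{p\top}\mathbf F^p(\mathbf x^p)}{m^p}-\beta\Big(\frac{\mathbb 1^\top\mathbf x^p}{m^p}-1\Big)\Big),\qquad m^p=\sum_{i\in\mathcal I^p}y_i^p, \tag{1}$$

$$\dot y_i^p=y_i^p\Big(x_i-x_i^p-\beta\Big(\frac{\sum_{q\in\mathcal P_i}y_i^q}{\kappa_i+(G(i)-1)x_i}-1\Big)\Big),\qquad x_i=\frac1{G(i)}\sum_{q\in\mathcal P_i}x_i^q, \tag{2}$$

where $\beta>0$ and $\mathbf F^p=(F_j)_{j\in\mathcal V^p}$. An *optimal equilibrium* has $x_j^p=x_j^*$ and positive masses $y_i^p$ satisfying

$$\sum_{i\in\mathcal I^p}y_i^p=m^p=\sum_{j\in\mathcal V^p}x_j^*,\qquad \sum_{p\in\mathcal P_i}y_i^p=K_i:=\kappa_i+(G(i)-1)x_i^*. \tag{3}$$

It does not depend on $\beta$. Below, $y_i^p$ and $m^p$ denote these equilibrium values, and $\alpha_i^p=y_i^p/K_i$. For numbers $z^p$, $p\in\mathcal P_i$, write $\bar z_i=\sum_pz^p/G(i)$ and $\hat z_i=\sum_p\alpha_i^pz^p$.

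### 3.1 Linearization

Let $\boldsymbol\xi^p$ and $\eta_i^p$ be the deviations of $\mathbf x^p$ and $y_i^p$. Let $\mathbf X^p=\operatorname{diag}(\mathbf x^{p*})$, let $\mathbf H^p$ be the restriction of $-\nabla^2f(\mathbf x^*)$ to $\mathcal V^p$, and let $\tilde\beta=\beta+\lambda$. Define the residuals

$$e^p=\frac{\mathbb 1^\top\boldsymbol\xi^p-\sum_i\eta_i^p}{m^p},\qquad e_i=\frac{\sum_p\eta_i^p-(G(i)-1)\bar\xi_i}{K_i}.$$

The Jacobian $\mathbf J$ is given by

$$\dot{\boldsymbol\xi}^p=\mathbf X^p(-\mathbf H^p\boldsymbol\xi^p+\pi^p\mathbb 1),\quad \pi^p=\frac{\mathbf x^{p*\top}\mathbf H^p\boldsymbol\xi^p}{m^p}-\tilde\beta e^p,\qquad \dot\eta_i^p=y_i^p(\bar\xi_i-\xi_i^p-\beta e_i). \tag{4}$$

Given the first equation, the formula for $\pi^p$ is equivalent to $\mathbb 1^\top\dot{\boldsymbol\xi}^p=-\tilde\beta m^pe^p$.

In the rest of this section the incidence graph is a tree. Two populations then share at most one node, so $F_i$ depends only on $x_i$ for $i\in\mathcal I$. By symmetry, the row and column of $\mathbf H^p$ indexed by $i$ vanish off the diagonal. Put $\mathbf R^p(s)=(s(\mathbf X^p)^{-1}+\mathbf H^p)^{-1}$. Then

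$$(\mathbf R^p\mathbb 1)_i=g_i(s):=\frac{x_i^*}{s+r_i},\qquad D^p(s):=\mathbb 1^\top\mathbf R^p\mathbb 1=Q^p(s)+\sum_{i\in\mathcal I^p}g_i(s),$$

where $r_i=x_i^*H^p_{ii}>0$ and $Q^p$ is the contribution of the private block. Diagonalizing $(\mathbf X^p)^{1/2}\mathbf H^p(\mathbf X^p)^{1/2}$ on that block shows that $Q^p$ is a positive combination of terms $1/(s+r)$ with $r>0$. Hence $g_i,Q^p,D^p\in\mathcal K$ for $s$ in the closed first quadrant. Their imaginary parts are strictly negative if $\operatorname{Im}s>0$.

### 3.2 Large convergence factors

**Lemma 1** *Suppose that, for every $s$ in the closed first quadrant, each solution of*

$$\boldsymbol\xi^p=\mathbf R^p(s)\mathbb 1\pi^p,\qquad D^p(s)\pi^p=\sum_i\eta_i^p, \tag{5a}$$

$$s\eta_i^p=y_i^p(\bar\xi_i-\xi_i^p-\zeta_i),\qquad \sum_p\eta_i^p=(G(i)-1)\bar\xi_i, \tag{5b}$$

*with arbitrary $\pi^p,\zeta_i\in\mathbb C$, has $(\boldsymbol\xi,\boldsymbol\eta)=\mathbf 0$. Then $\mathbf J$ is Hurwitz for all sufficiently large $\beta$.*

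**PROOF.** Write $\mathbf J=\mathbf J_\circ-\beta\mathbf B\mathbf C$. Here $\mathbf C$ returns the residuals, and $\mathbf B$ maps $(u^p,u_i)$ to $\xi_j^p=x_j^*u^p$, $\eta_i^p=y_i^pu_i$. Then $\mathbf C\mathbf B=\mathbb I-\mathbf N$, where

$$(\mathbf N\mathbf u)^p=\sum_i\frac{y_i^p}{m^p}u_i,\qquad(\mathbf N\mathbf u)_i=\frac{\gamma_ix_i^*}{K_i}\sum_{p\in\mathcal P_i}u^p.$$

We have

$$\sum_pm^p|(\mathbf N^2\mathbf u)^p|\le\sum_iK_i|(\mathbf N\mathbf u)_i|\le\max_i\gamma_i\sum_pm^p|u^p|.$$

Thus $\mathbf N$ has spectral radius less than one, and $\|(s\mathbb I+\beta\mathbf C\mathbf B)^{-1}\|=O(1/\beta)$ uniformly for $\operatorname{Re}s\ge0$.

Suppose that $\mathbf J\mathbf v=s\mathbf v$, with $\|\mathbf v\|=1$ and $s$ in the closed first quadrant, along a sequence $\beta\to\infty$. From $(s\mathbb I+\beta\mathbf C\mathbf B)\mathbf C\mathbf v=\mathbf C\mathbf J_\circ\mathbf v$, the vector $\beta\mathbf C\mathbf v$ is bounded, and therefore so is $s$. Along a subsequence, $s$, $\mathbf v$ and $\beta\mathbf C\mathbf v$ converge. The limit is a nonzero solution of (5), a contradiction. ■

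For $s\ne0$, eliminating $\zeta_i$ from (5b) gives

$$\eta_i^p=\alpha_i^p(G(i)-1)\bar\xi_i+\frac{y_i^p}{s}(\hat\xi_i-\xi_i^p). \tag{6}$$

### 3.3 Arbitrary convergence factors

Let $\mathbf D=\operatorname{diag}(D^p)$. For $\boldsymbol\pi=(\pi^p)_{p\in\mathcal P}$, define

$$Y_i(s)\boldsymbol\pi=\frac{K_i(\bar\pi_i-\hat\pi_i)+\beta(G(i)-1)\bar\pi_i}{s+\beta},$$

$$(\mathbf L(s)\boldsymbol\pi)^p=\sum_{i\in\mathcal I^p}g_i(s)\big[y_i^p(\pi^p-\hat\pi_i)-s\alpha_i^pY_i(s)\boldsymbol\pi\big].$$

**Lemma 2** *(a) If $\tilde\beta\neq0$, $\operatorname{Re}s>0$, and $s(1+s/\tilde\beta)\mathbf D(s)+\mathbf L(s)$ is singular, then $s$ is an eigenvalue of $\mathbf J$.*

*(b) If $\tilde\beta<0$, then $\mathbf J$ has a positive eigenvalue.*

*(c) If $\tilde\beta=0$, the equilibrium is not isolated.*

**PROOF.** (a) Take a null vector $\boldsymbol\pi\neq\mathbf 0$, and set

$$\boldsymbol\xi^p=\mathbf R^p\mathbb 1\pi^p,\qquad\eta_i^p=g_i\big[\alpha_i^pY_i\boldsymbol\pi+y_i^p(\hat\pi_i-\pi^p)/s\big].$$

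Then $\sum_p\eta_i^p=g_iY_i\boldsymbol\pi$, and so $\beta e_i=g_i(\bar\pi_i-\hat\pi_i-sY_i\boldsymbol\pi/K_i)$. This yields the last equation of (4). The null vector equation is $(1+s/\tilde\beta)\mathbb 1^\top\boldsymbol\xi^p=\sum_i\eta_i^p$. Equivalently, $s\mathbb 1^\top\boldsymbol\xi^p=-\tilde\beta m^pe^p$, which yields the rest of (4).

(b) Let $s\ge0$. For distinct $p,q\in\mathcal P_i$, the $(p,q)$ entry of $-\mathbf L$ is

$$g_i\alpha_i^p\,\frac{\beta y_i^q+s(K_i/G(i)+\beta\gamma_i)}{s+\beta}>0.$$

So $-\mathbf D^{-1}\mathbf L$ has a real Perron eigenvalue $\vartheta(s)$ and a normalized positive eigenvector $\boldsymbol\pi(s)$, both continuous in $s$. Moreover, $\boldsymbol\pi(0)=\mathbb 1$. Summing the rows of $-\mathbf L\boldsymbol\pi=\vartheta\mathbf D\boldsymbol\pi$ gives

$$\frac{\vartheta(s)}s=\frac{\sum_ig_iY_i\boldsymbol\pi}{\sum_pD^p\pi^p}\longrightarrow\frac{\sum_i(G(i)-1)g_i(0)}{\sum_pD^p(0)}<1\qquad(s\downarrow0).$$

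On the other hand, $\mathbf D^{-1}\mathbf L$ stays bounded as $s\to\infty$. Hence $\vartheta(s)-s(1+s/\tilde\beta)$ changes sign on $(0,\infty)$, and (a) applies.

(c) At $\mathbf x^*$, the right side of (1) vanishes whatever the masses are. Every positive $\mathbf y$ satisfying the second equation of (3) therefore gives an equilibrium. ■

## 4 Stability analysis

### 4.1 Windmills and suns

**Proposition 1** *On a windmill or a sun, $\mathbf J$ is Hurwitz for all sufficiently large $\beta$.*

**PROOF.** We verify the hypothesis of Lemma 1.

*Windmill.* Drop the index of the intersection node, and let $z^p=g\pi^p$ be its deviation in population $p$. Set $Z^p=Q^p/g$ and $U^p=Z^p+1/G$, so that $gU^p\in\mathcal K$. By (5a), $\eta^p=(1+Z^p)z^p$. The second equation of (5b) becomes

$$\sum_pU^pz^p=0.$$

If $s=0$, then (5b) makes all $z^p$ equal. They vanish because $U^p>0$.

If $s\ne0$, put $T^p=\gamma+y^p/s\in\mathcal K$ and $S=\sum_qT^qz^q$. Equation (6) becomes $(U^p+T^p)z^p=\alpha^pS$. The number

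$$\frac{U^p+T^p}{gU^p}=\frac1g+\frac{T^p}{gU^p}$$

has positive real part, and so does its reciprocal. Since $S\sum_p\alpha^pgU^p/(U^p+T^p)=0$, it follows that $S=0$. In both cases all $z^p$, $\boldsymbol\xi^p$ and $\eta^p$ vanish.

*Sun.* Let $0$ be the central population. If $s=0$, then (5b) makes all $\pi^p$ equal to some $\pi$. Summing (5a) gives $(\sum_pD^p-\sum_ig_i)\pi=0$, so $\pi=0$. Then (5a) at the outer populations, followed by (5b), gives $\boldsymbol\eta=\mathbf 0$.

Let $s\neq0$. Fix $i\in\mathcal I$ with outer population $q$, and put

$$Z=\frac{Q^q}{g_i},\qquad c=\frac{y_i^0y_i^q}{K_is},\qquad A_0=\frac{1+\alpha_i^0}2,\qquad A_1=\frac{1+\alpha_i^q}2.$$

Then $A_0,A_1\in(\frac12,1)$, $A_0+A_1=\frac32$, and $A_0A_1>\frac12$. Equations (5a) and (6) give

$$(Z+c+A_0)\xi_i^q=(c+\alpha_i^q/2)\xi_i^0.$$

The left coefficient is nonzero, since $Z+c+A_0$ has positive real part. Using $\eta_i^0=\bar\xi_i-(1+Z)\xi_i^q$, we obtain

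$$\xi_i^0-\eta_i^0=W_i\xi_i^0,\qquad W_i=\frac{\frac12+c+Zc+A_1Z}{Z+c+A_0}.$$

Thus (5a) at the center reads $(Q^0+\sum_ig_iW_i)\pi^0=0$. For real $s>0$, every term in the parentheses is positive. For $\operatorname{Im}s>0$, expansion gives the identity

$$\begin{aligned}|Z+c+A_0|^2W_i={}&\Big[\tfrac{A_0}2+\operatorname{Re}Z+\operatorname{Re}c+A_1|Z+c|^2+(1-A_1)|c|^2\Big]\\&+\Big[A_0A_1-\tfrac12+|c|^2\Big]Z\\&+\Big[A_0-\tfrac12+|Z|^2+2(1-A_1)\operatorname{Re}Z\Big]c+\tfrac12Zc .\end{aligned}$$

All brackets are positive, because $\operatorname{Re}Z>0$ and $\operatorname{Re}c\ge0$. The arguments of $g_i$ and $g_iZ=Q^q$ lie in $(-\pi/2,0)$, and that of $c$ lies in $[-\pi/2,0)$. Hence $g_i$, $g_iZ$, $g_ic$ and $g_iZc$ all have negative imaginary part, and so does $g_iW_i$. In both cases $\pi^0=0$, and the other unknowns vanish with it. ■

**Remark 1** *The windmill proof and Lemma 1 do not use that the integer $G\ge2$ equals the number of populations, provided that $\bar\xi=\sum_p\xi^p/G$. This is needed in Section 6.* ◇

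### 4.2 All other trees

**Proposition 2** *Let the incidence graph be a tree that is neither a windmill nor a sun, and fix any positive $\boldsymbol\kappa$. There are positive $x_j^*$, $h_j$, $y_i^p$ satisfying (3), and a number $\beta_0$, with the following property. For the game*

$$F_j=\lambda-h_j(x_j-x_j^*)$$

*with any $\lambda\in\mathbb R$, the matrix $\mathbf J$ has an eigenvalue with positive real part whenever $\beta\ge\beta_0$ and $\beta\ne-\lambda$. If $\lambda\le-\beta_0$, the equilibrium is not asymptotically stable for any $\beta>0$.*

**PROOF.** *Step 1: the obstruction.* Since $|\mathcal I|\ge2$, one of two cases occurs.

- **Case A.** Some node $b$ has $G(b)\ge3$. By connectedness, one of its populations, called $0$, contains another intersection node $a$. Let $1$ be any other population of $b$.
- **Case B.** All $G(i)=2$. The populations are then the vertices of a tree with edge set $\mathcal I$, and this tree is not a star. So some node $b$ joins populations $0$ and $1$ that contain further intersection nodes $a$ and $c$, respectively.

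Write $\gamma=\gamma_b$. Put $\theta(s)=0$ in Case A and $\theta(s)=1/(4(s+2))$ in Case B, and let

$$q(s)=1-s\theta(s)+\gamma s^2.$$

On $|s|\le1$, we have $|q|\ge1-\gamma$ in Case A and $|q|\ge1/4$ in Case B. Fix $\rho\in(1,2)$ such that $q$ has no zero on $|s|\le\rho$. With $\mathrm i=\sqrt{-1}$,

$$\chi:=\gamma\operatorname{Re}\frac1{q(\mathrm i)}-1=\begin{cases}G(b)-2&\text{in Case A},\\1/17&\text{in Case B},\end{cases} \tag{7}$$

because $q(\mathrm i)=(9-2\mathrm i)/20$ in Case B. In both cases $\chi>0$.

*Step 2: the game.* Let $\varepsilon>0$ be small, $\omega=\varepsilon^2$, $\beta_0=1/\omega$, and $C_i=\kappa_i\gamma_i/G(i)$. For the intersection nodes, choose $x_i^*$ and $r_i=x_i^*h_i$ as in Table 1.

Table 1. Parameters of the intersection nodes, with $\tilde g_i(s)=\omega^{-2}g_i(\omega s)$.

| Node | $x_i^*$ | $r_i$ | $\tilde g_i(s)$ |
|---|---|---|---|
| $b$ | $\omega^2$ | $1$ | $1/(1+\omega s)$ |
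| $a$ | $\omega^4/C_a$ | $\omega^2$ | $\omega/(C_a(s+\omega))$ |
| $c$ (Case B) | $\omega^4/(4C_c)$ | $2\omega$ | $\omega\theta(s)/C_c$ |
| any other | $\omega^4$ | $1$ | $\omega^2/(1+\omega s)$ |

For $i\ne b$, set $y_i^p=K_i/G(i)$. At node $b$, set $y_b^p=\varepsilon^3$ for $p\ne1$, and give the rest of $K_b$ to population $1$. For small $\varepsilon$, the numbers $\mu^p=\sum_{i\in\mathcal I^p}(y_i^p-x_i^*)$ are bounded and at least $\varepsilon^3/2$. Divide $\mu^p$ equally among the private strategies of $p$. Then (3) holds, and summing it gives $\sum_jx_j^*=m$. For a private strategy $j$, take $x_j^*h_j=\omega^{-3}$ in populations $0$ and $1$, and $x_j^*h_j=\omega^2$ elsewhere.

*Step 3: a scalar equation.* Let $\beta\ge\beta_0$ and $\tilde\beta>0$, and put $\nu=\omega/\tilde\beta$. Define $\tilde{\mathbf D}(s)=\omega^{-2}\mathbf D(\omega s)$ and $\tilde{\mathbf L}(s)=\omega^{-3}\mathbf L(\omega s)$. By Lemma 2(a), it suffices to make $s(1+\nu s)\tilde{\mathbf D}+\tilde{\mathbf L}$ singular at some $s$ with $\operatorname{Re}s>0$.

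All estimates below are uniform for $|s|\le\rho$, $\beta\ge\beta_0$ and bounded $\boldsymbol\pi$. We have

$$(\tilde{\mathbf L}\boldsymbol\pi)^p=\sum_{i\in\mathcal I^p}\tilde g_i\Big[\frac{y_i^p}\omega(\pi^p-\hat\pi_i)-s\alpha_i^p\Big(\gamma_i\sum_{p'\in\mathcal P_i}\pi^{p'}+O(\omega)\Big)\Big].$$

Table 1 and the choice of private strategies give

$$w(s):=(s+\omega)\tilde D^0=s+O(\omega),\qquad\tilde D^1=1+O(\omega).$$

For $p\notin\{0,1\}$, they give $(s+\omega)\tilde D^p=\mu^p\omega^{-3}+O(1)$ and $(s+\omega)(\tilde{\mathbf L}\boldsymbol\pi)^p=O(1)$. Consequently $\mathbf A(s)=w\tilde{\mathbf D}^{-1}\tilde{\mathbf L}$ is holomorphic on the disc, and

$$\begin{aligned}(\mathbf A\boldsymbol\pi)^0&=\pi^0-\pi_a'+\varepsilon s(\pi^0-\pi^1)+O(\varepsilon^2),\\(\mathbf A\boldsymbol\pi)^1&=s\theta(s)(\pi^1-\pi_c')-\gamma s^2\sum_{p\in\mathcal P_b}\pi^p+O(\varepsilon),\\(\mathbf A\boldsymbol\pi)^p&=O(\varepsilon^3),\qquad p\notin\{0,1\}.\end{aligned} \tag{8}$$

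Here $\pi_a'$ and $\pi_c'$ are the averages of $\boldsymbol\pi$ over $\mathcal P_a\setminus\{0\}$ and $\mathcal P_c\setminus\{1\}$. Neither involves $\pi^0$ or $\pi^1$.

At $\varepsilon=0$, the eigenvalues of (8) are $1$, $1-q(s)$ and $0$, so the eigenvalue $1$ is simple throughout the disc. For small $\varepsilon$, it continues to a holomorphic eigenvalue $k(s)=1+O(\varepsilon)$ that is real for real $s$. Its eigenvector, normalized by $\pi^0=1$, is bounded. The last two lines of (8) give $\pi^p=O(\varepsilon^3)$ for $p\notin\{0,1\}$, and $\pi^1=-\gamma s^2/q(s)+O(\varepsilon)$. The first line then gives

$$k(s)=1+\varepsilon s\Big(1+\frac{\gamma s^2}{q(s)}\Big)+O(\varepsilon^2).$$

It now suffices to find a zero of

$$\Phi(s)=s(1+\nu s)w(s)+k(s)$$

in the disc with $\operatorname{Re}s>0$. At such a zero $w\ne0$, because $k\neq0$.

*Step 4: uniformity in the convergence factor.* We claim that, for small $\varepsilon$, such a zero exists for all $\beta\ge\beta_0$ and all $\nu>0$. Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and $\nu\to\nu_*\in[0,\infty]$.

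i) Suppose $\nu_*=0$. Then $\Phi=s^2+1+\nu s^3+\varepsilon s(1+\gamma s^2/q)+O(\varepsilon^2)$. By (7), its zero near $\mathrm i$ has real part

$$\frac{\nu+\varepsilon\chi}2+O((\nu+\varepsilon)^2)>0.$$

ii) Suppose $0<\nu_*<\infty$. Then $\Phi\to\nu_*s^3+s^2+1$. This cubic has a negative root, and the reciprocals of its roots sum to zero. So it has a root with $\operatorname{Re}s>0$, and that root satisfies $|s|^2=1/|1+\nu_*s|<1$. By Rouché's theorem, $\Phi$ eventually has a zero nearby.

iii) Suppose $\nu_*=\infty$. Then $\Phi/\nu\to s^3$. So $\Phi$ has exactly three zeros $s_l$ in the unit disc, they tend to $0$, and one of them is real. They are nonzero because $\Phi(0)=k(0)\to1$. If none had positive real part, then $\operatorname{Re}\sum_l1/s_l\to-\infty$. However, $\Phi'(0)=w(0)+k'(0)\to0$, and $\Phi'/\Phi\to3/s$ on the unit circle. Hence

$$\sum_l\frac1{s_l}=\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{\Phi'(s)}{s\Phi(s)}\,ds-\frac{\Phi'(0)}{\Phi(0)}\longrightarrow0.$$

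Each case gives a contradiction, so the claim holds. Fix such an $\varepsilon$.

Together with Lemma 2(b), the claim proves the first assertion. If $\lambda\le-\beta_0$, every $\beta>0$ either satisfies $\tilde\beta\le0$ or exceeds $\beta_0$. Lemma 2(b),(c) and the first assertion then give the second. ■

### 4.3 Classification

**Theorem 1** *Let the cliques satisfy Assumption 1, and fix any positive $\boldsymbol\kappa$. The following statements are equivalent.*

*i) The cliques form a windmill or a sun.*

*ii) For every game satisfying Assumption 2, each optimal equilibrium is locally exponentially stable for all sufficiently large $\beta$.*

*iii) For every separable, strictly concave quadratic potential, each optimal equilibrium is asymptotically stable for at least one $\beta>0$.*

**PROOF.** Proposition 1 shows that i) implies ii), and ii) clearly implies iii). Suppose that i) fails. If the incidence graph is a tree, iii) fails by Proposition 2.

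If the incidence graph has a cycle, take small $x_i^*>0$ for $i\in\mathcal I$ and $y_i^p=K_i/G(i)$. Complete (3) with the private strategies, and let $F_j=x_j^*-x_j$. Adding $\pm t$ alternately to the masses along the cycle preserves (3). The equilibrium is thus not isolated, and iii) fails. ■

**Remark 2** *The games of Proposition 2 satisfy Assumptions 1–4 of [4], so they are counterexamples to its Theorem 1. The number $\chi$ in (7) explains the boundary. It is the negative damping that node $b$ supplies to a slow oscillation at node $a$. It equals zero when $G(b)=2$ and $\theta=0$, which is the situation in a sun.* ◇

## 5 Changes in the graph

Section 5 of [4] shows that adding a node requires only a local redesign. The guarantee of stability need not survive such a change.

**Example 5.1** The cliques $\{1,2,3\}$, $\{3,4,5,6\}$, $\{6,7\}$ of [4, Fig. 1b] form a sun, so Theorem 1 ii) applies. Adding the clique $\{3,8\}$ produces Case A, and adding $\{1,8\}$ instead produces Case B. After either addition, some quadratic game admits no convergence factor. □

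**Corollary 1** *If the graph has maximum degree $d$ and $N>(d+2)^2/4$, then no set of cliques satisfying Assumption 1 has property iii) of Theorem 1.*

**PROOF.** A windmill has at most $d+1$ nodes. A sun whose center has $n$ nodes has at most $n+n(d-n+1)$ nodes. Both numbers are at most $(d+2)^2/4$. ■

## 6 Selection of the social mass distribution

The selection of $\boldsymbol\kappa$ is described in [4] as a nontrivial problem. Proposition 2 shows that no selection works for all games. For a given game, it is enough to let each population draw nearly all its mass from one node.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the incidence graph be a tree. For every sufficiently large $\beta$, there is a nonempty open subset of $\{\boldsymbol\kappa>0:\sum_i\kappa_i=m\}$ on which an optimal equilibrium exists and is locally exponentially stable.*

**PROOF.** Root the tree at $i_0\in\mathcal I$, and list $\mathcal I=\{i_0,\dots,i_n\}$ with ancestors first. For $l\ge1$, let $\varepsilon_l$ be the mass $y_{i_l}^p$ that $i_l$ gives to its parent population $p$. The first equation of (3) determines the other masses, and the second defines $\boldsymbol\kappa$. These masses and $\boldsymbol\kappa$ are positive for small $\varepsilon_l>0$, since each child population of a node $i$ has $m^p>x_i^*$.

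Let $\mathbf J_k$ be the matrix (4) with $\varepsilon_{k+1}=\dots=\varepsilon_n=0$ and the corresponding variables $\eta$ deleted. In $\mathbf J_0$, group each node with its child populations. A group depends on outside variables only through its parent population, so $\mathbf J_0$ is block triangular. Each diagonal block is a windmill in the sense of Remark 1. Fix any $\beta$ large enough that $\mathbf J_0$ is Hurwitz and $\tilde\beta>0$.

Suppose that $\varepsilon_1,\dots,\varepsilon_k$ have been chosen so that $\mathbf J_k$ is Hurwitz. Let $i=i_{k+1}$, with parent $p$. At $\varepsilon_{k+1}=0$, the row of $\eta_i^p$ in $\mathbf J_{k+1}$ vanishes, so zero is a simple eigenvalue. Normalize its eigenvector by $\eta_i^p=1$. Since the left eigenvector is a coordinate vector, the derivative of this eigenvalue with respect to $\varepsilon_{k+1}$ is $\bar\xi_i-\xi_i^p-\beta e_i$. We show that it is negative.

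The eigenvector satisfies (5a) with $s=0$, and all responses below are evaluated at $s=0$. At $i_0,\dots,i_k$ all masses are positive, so (4) gives zero residuals and equal deviations there. Hence $\pi^{p'}$ has a common value $\pi_+$ on the child populations of these nodes, which include $p$. Summing (5a) over those populations gives

$$\Big(\sum_{p'}D^{p'}-\sum_{l\le k}(G(i_l)-1)g_{i_l}\Big)\pi_+=1,$$

so $\pi_+>0$. Likewise, the children of $i$ have a common value $\pi_-$, and

$$\beta e_i=\delta:=\bar\xi_i-g_i\pi_-=\frac{g_i(\pi_+-\pi_-)}{G(i)}.$$

Summing (5a) over the children of $i$ gives

$$\Big(\sum_{p'}D^{p'}-(G(i)-1)g_i\Big)\pi_-=\Big(\frac{K_i}\beta+G(i)-1\Big)\delta-1.$$

If $\delta\le0$, then $\pi_-\ge\pi_+>0$ and the two sides have opposite signs. So $\delta>0$, and the derivative equals $-G(i)\delta<0$. Therefore $\mathbf J_{k+1}$ is Hurwitz for small $\varepsilon_{k+1}>0$.

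By induction, $\mathbf J=\mathbf J_n$ is Hurwitz. On a tree, (3) determines the masses as affine functions of $\boldsymbol\kappa$, so the conclusion persists for nearby $\boldsymbol\kappa$. ■

## 7 Dynamics without social mass constraint

Section 3.3 of [4] removes the term containing $\beta$ from (2), and introduces a reference $x_{\rm ref}$ at one node $i_0$:

$$\dot y_i^p=y_i^p(x_i-x_i^p),\qquad x_{i_0}=\frac{\sum_px_{i_0}^p+x_{\rm ref}}{G(i_0)+1}. \tag{9}$$

For $i\ne i_0$, the product $\prod_{p\in\mathcal P_i}y_i^p$ is conserved. Stability must therefore be understood within a level set of these products.

**Theorem 3** *Let Assumptions 1 and 2 hold, let the incidence graph be a tree, and let $x_{i_0}^*=x_{\rm ref}$. Fix positive masses satisfying the first equation of (3). For all sufficiently large $\beta$, this equilibrium of (1), (9) is locally exponentially stable within its level set.*

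**PROOF.** The proof of Lemma 1 applies with only the residuals $e^p$, so that $\mathbf C\mathbf B=\mathbb I$. It is applied on the invariant subspace where $\sum_p\eta_i^p/y_i^p=0$ for all $i\ne i_0$. We must exclude nonzero solutions of (5a) and

$$s\eta_i^p=y_i^pg_i\Big(\frac1{n_i}\sum_{q\in\mathcal P_i}\pi^q-\pi^p\Big),$$

where $n_{i_0}=G(i_0)+1$ and $n_i=G(i)$ otherwise.

If $s=0$, all $\pi^p$ are equal, and the equation at $i_0$ makes them zero. The support of $\boldsymbol\eta$ is then a forest in which only $i_0$ can be a leaf. Hence it is empty.

If $s\ne0$, use the tree structure to choose $d^p>0$ such that $d^py_i^p=c_i$ is independent of $p\in\mathcal P_i$. Multiply the second equation of (5a) by $d^p$ and the complex conjugate of $\pi^p$, and sum over $p$:

$$\sum_pd^pD^p|\pi^p|^2+\sum_ic_i\frac{g_i}s\Big(\sum_{p\in\mathcal P_i}|\pi^p|^2-\frac1{n_i}\Big|\sum_{p\in\mathcal P_i}\pi^p\Big|^2\Big)=0.$$

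The expressions in parentheses are nonnegative. The numbers $D^p$ and $g_i/s$ are all positive if $s>0$, and all have negative imaginary part if $\operatorname{Im}s>0$. Hence $\boldsymbol\pi=\mathbf 0$, and the solution vanishes. ■

## 8 Concluding remarks

Under Assumptions 1 and 2, windmills and suns are the only topologies on which a convergence factor guarantees local stability for every game. On other trees, the failure is caused by the term that enforces the social mass. Stability returns when that term is removed or when $\boldsymbol\kappa$ is adapted to the optimum.

The stability results are local and treat $\boldsymbol\kappa$ as constant. The selection in Theorem 2 requires knowledge of the game, and the games in Proposition 2 are deliberately ill-conditioned. As further work, it remains to classify covers in which some population has no private strategy, and to decide whether convergence on windmills and suns is global.

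## References

[1] M. Arcak and N. C. Martins. Dissipativity tools for convergence to Nash equilibria in population games. arXiv:2005.03797, 2020.

[2] J. Barreiro-Gomez, G. Obando, and N. Quijano. Distributed population dynamics: Optimization and control applications. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 47(2):304–314, 2017.

[3] J. Barreiro-Gomez, N. Quijano, and C. Ocampo-Martinez. Constrained distributed optimization based on population dynamics. In *Proceedings of the 53rd IEEE Conference on Decision and Control*, pages 4260–4265, 2014.

[4] J. Barreiro-Gomez, N. Quijano, and C. Ocampo-Martinez. Constrained distributed optimization: A population dynamics approach. *Automatica*, 69:101–116, 2016.

[6] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425, 1958.

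[7] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144(4):1665–1693, 2009.

[8] P. Kokotović, H. K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[9] A. Lanzon and I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53(4):1042–1046, 2008.

[10] M. A. Mabrok. Passivity analysis of replicator dynamics and its variations. arXiv:1812.07164, 2018.

[11] S. Park, N. C. Martins, and J. S. Shamma. Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria. arXiv:1903.02018, 2019.

[12] W. H. Sandholm. *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[13] E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708, 2022.

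[14] P. Yi, Y. Hong, and F. Liu. Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems. *Automatica*, 74:259–269, 2016.

[15] Y. Watanabe and K. Sakurama. Distributed optimization of clique-wise coupled problems. arXiv:2304.10904, 2023.
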